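# Smoothness of the Distortion-Rate Function of Markov Sources, and Faster than Square-Root Convergence in Fixed-Rate and Universal Lossy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study fixed-rate quantization of Markov and hidden Markov sources, whose distortion-rate function $D(R)$ has no known general formula. The following results hold at *every* positive rate at which $D(R)$ exceeds its infimum. (1) $D$ is differentiable, and its derivative is locally Hölder continuous. (2) The distortion of the best $k$-dimensional quantizer is $D(R)+O(k^{-1/2-\epsilon})$, where $\epsilon>0$ depends only on a bound on the one-step dependence of the source. (3) For squared error and emission laws that dominate a multiple of Lebesgue measure, $\epsilon$ tends to $1/2$ as this dependence weakens. (4) For squared error, one sequence of fixed-rate codes of length $n$ comes within $O(\ln^3 n/n)$ of the best $n$-dimensional quantizer for every mixing finite-state hidden Markov source on $[-1,1]$, whatever its emission laws.

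**Index Terms**—Distortion-rate function, hidden Markov sources, convergence rates, universal lossy source coding.

## I. INTRODUCTION

Let $D_k(R)$ be the least per-letter distortion of a $k$-dimensional quantizer of rate $R$. How fast does it approach $D(R)$, and how much is lost if the source is unknown? For bounded real memoryless sources, Linder, Lugosi, and Zeger [1] proved that $D_k(R)-D(R)=O(\sqrt{\ln k/k})$ at every $R>0$ with $D(R)>0$. They also gave a universal code with redundancy $O(\sqrt{\ln\ln n/\ln n})$, later improved to $O(\sqrt{\ln n/n})$ [2].

For known memoryless sources, the order $\ln k/k$ is achievable on finite alphabets [3], where it is optimal [4], and under mild conditions on abstract alphabets [5]. Fan [6] gives exact coefficients for variable-rate codes.

Less is known for sources with memory. Wyner [7] obtained $O(\sqrt{\ln k/k})$ for a class of Gaussian sources. The excess-distortion criterion is studied for Gaussian sources in [8] and for binary Markov sources in [9]. Raginsky [10] constructed universal codes for parametric mixing families, including hidden Markov sources with known emission densities.

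Fixed-rate coding faces a specific obstacle at the order $k^{-1/2}$. The number of nats that a block needs typically fluctuates by order $\sqrt k$. A fixed-rate code must turn a shortage into extra distortion and a surplus into reduced distortion. At a corner of $D$ these exchanges take place at different prices, and they do not cancel.

Memoryless sources have no interior corners [11], [12], and [1] uses this fact. For a Markov source, $D$ is a limit of finite-order functions, and it is explicit only in special ranges, such as small distortion [13]. Smoothness need not survive such a limit. We know of no earlier proof that $D$ is differentiable at all interior rates, even for binary Markov chains.

Section II collects properties of the parametric representation. Section III contains the main argument, which shows that $D'$ exists and is Hölder continuous (Theorem 1). We perturb the input of an optimal test channel in polynomially many places, while preserving the source law and changing the joint law by only a bounded divergence. Section IV deduces faster than square-root convergence at every interior rate (Theorems 2 and 3). Section V obtains the same rates universally (Theorem 4).

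We do not claim that our exponents are optimal. Whether $\ln k/k$ is achievable at every interior rate for all Markov sources is not settled here.

## II. THE PARAMETRIC REPRESENTATION FOR SOURCES WITH MEMORY

The source and reproduction alphabets are compact metric spaces. The distortion measure $\rho$ is continuous with values in $[0,B]$, and $d(x,y)=\sum_t\rho(x_t,y_t)$. This includes squared error on $[-1,1]$ and Hamming distortion on a finite set. Rates are in nats. Define
$$D_k(R)=\inf_{|\mathcal C|\le e^{kR}}\frac1kE\min_{y\in\mathcal C}d(X^k,y),\qquad D(R)=\lim_{k\to\infty}\ \inf_{I(X^k;Y)\le kR}\frac1kE\,d(X^k,Y).$$
The limit is also an infimum over $k$, and $D$ is convex.

Put $D_{\min}=E\min_y\rho(X_1,y)$ and $D_{\max}=\min_yE\rho(X_1,y)$. A rate is *interior* if $R>0$ and $D(R)>D_{\min}$. At such a rate, all supporting lines of $D$ have finite negative slope.

**Definition 1:** A source is *regular with constant $K$* if $X_t$ is a function of $Z_t$, where $(Z_t)$ is a stationary Markov chain on a standard Borel space and

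1. the transition density $\tau(z,z')$ with respect to the stationary law is at most $K$;
2. the maximal correlation of $Z_0$ and $Z_n$ decays geometrically in $n$.

An irreducible aperiodic finite-state chain observed through any memoryless channel is regular. Here $Z_t$ is the pair (state, output), and $1/K$ is the least stationary probability. We call these sources *hidden Markov*. Markov chains on an interval with transition densities bounded above and away from zero are also regular.

All sources below are regular, and $P$ denotes the law of a block of $(Z_t)$. The joint law of past and future is at most $K$ times the product of their laws. Hence functions $\xi_1,\dots,\xi_m$ of disjoint time intervals satisfy
$$E\prod_i\xi_i\le K^{m-1}\prod_iE\xi_i\qquad(\xi_i\ge0).\tag{1}$$
Condition 2 gives
$$\operatorname{Var}\sum_i\xi_i\le C\sum_i\operatorname{Var}\xi_i.\tag{2}$$

Slopes $\lambda$ always range over a compact subset of $(0,\infty)$. The positive constants $C,c$ may depend on this set, the source, and the rate, but not on block lengths.

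For a law $Q$ on reproduction blocks of length $k$, let
$$f_Q^\lambda(x)=-\lambda\ln\int e^{-d(x,y)/\lambda}Q(dy)=\min_\nu\Big\{\int d(x,y)\,\nu(dy)+\lambda\,\mathrm{KL}(\nu\|Q)\Big\}.$$
This function lies in $[0,Bk]$. It is concave and $Ck$-Lipschitz in $\lambda$, and changing one letter of $x$ changes it by at most $B$.

**Lemma 1 (see Csiszár [12]):** For any law of $X^k$,
$$F_k(\lambda):=\inf_Y\{E\,d(X^k,Y)+\lambda I(X^k;Y)\}=\min_QEf_Q^\lambda.$$
If $Q^\lambda$ is a minimizer and $f^\lambda=f^\lambda_{Q^\lambda}$, then every $Q$ satisfies
$$E\exp\{(f^\lambda-f_Q^\lambda)/\lambda\}\le1.\tag{3}$$

*Proof:* The identity follows from $I(X;Y)=\min_QE\,\mathrm{KL}(P_{Y|X}\|Q)$. The minimum is attained by weak compactness. Differentiating along $(1-t)Q^\lambda+tQ$ at $t=0$ gives (3). □

Write $j=f^\lambda/\lambda$ and $g(x,y)=\exp\{j(x)-d(x,y)/\lambda\}$. Then
$$\int g(x,y)\,Q^\lambda(dy)=1\ \text{ for all }x,\qquad E\,g(X^k,y)\le1\ \text{ for all }y.\tag{4}$$
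Up to an additive constant, $j$ is the tilted information used in the converses of [14], [15]. A subscript $A$ denotes the corresponding object for the block indexed by an interval $A$. We also regard these objects as functions of $z$.

Define the concave function $L$ and its second difference by
$$L(\lambda)=\inf_{R>0}\{D(R)+\lambda R\},\qquad G(\lambda,\delta)=2L(\lambda)-L(\lambda+\delta)-L(\lambda-\delta).$$

**Lemma 2:** For adjacent intervals $A,A'$, the *cut error* $\Delta=j_{A\cup A'}-j_A-j_{A'}$ satisfies
$$Ee^{\Delta}\le1,\qquad Ee^{-\Delta}\le K.\tag{5}$$
Moreover, on blocks of length $k$,
$$kL(\lambda)\le F_k(\lambda)\le kL(\lambda)+\lambda\ln K,\tag{6}$$
$$\operatorname{Var}f^\lambda\le Ck,\qquad \operatorname{Var}(f^\lambda-f^{\lambda'})\le C(1+k|\lambda-\lambda'|).\tag{7}$$

*Proof:* The first part of (5) is (3) with $Q=Q_A^\lambda\times Q_{A'}^\lambda$. For the second, write $e^{-\Delta}=\int g_Ag_{A'}\,dQ^\lambda_{A\cup A'}$ and use (1) and (4).

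By Jensen's inequality, $-\ln K\le E\Delta\le0$. Thus $F_k$ is subadditive and $F_k-\lambda\ln K$ is superadditive. Since $L=\inf_kF_k/k$, this gives (6), which is a form of the Wyner–Ziv bound [16].

Let $\xi_A$ be a linear combination, with bounded coefficients, of $f_A^\lambda$ for at most three slopes. Given $1\le\ell\le k$, bisect $[1,k]$ repeatedly until all pieces have length at most $\ell$. At depth $i$ there are at most $2^i$ cut errors. They depend on disjoint intervals and have bounded $L^2$ norms by (5). Applying (2) at each depth, and to the final pieces, gives
$$(\operatorname{Var}\xi_{[1,k]})^{1/2}\le C\sqrt{k/\ell}\,\Big(1+\max_{|A|\le\ell}\|\xi_A\|_2\Big).\tag{8}$$

Taking $\ell=1$ proves the first part of (7). By (3) and the Lipschitz property in $\lambda$, applied in both directions,
$$\|f_A^\lambda-f_A^{\lambda'}\|_2\le C(1+|A||\lambda-\lambda'|).$$
Taking $\ell=\min\{k,\lceil1/|\lambda-\lambda'|\rceil\}$ in (8) proves the second part. □

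## III. SMOOTHNESS OF THE DISTORTION-RATE FUNCTION

A corner of $D$ corresponds to an interval on which $L$ is affine. We therefore seek a lower bound on $G$.

Fix $\lambda$. A *move* of length $\ell$ is a sub-Markov kernel $T$ on blocks $z=(z_1,\dots,z_\ell)$ that leaves $z_1$ and $z_\ell$ unchanged, and for which $P(dz)T(z,dz')$ is symmetric. The missing mass of $T$ is called failure. Let $\hat T$ be the Markov kernel that stays at $z$ on failure. It preserves $P$. We track three quantities:
$$p=1-\iint P(dz)T(z,dz'),\qquad \chi=\sup_y\int\frac{(\hat Tg(\cdot,y))^2}{g(\cdot,y)}\,dP,$$
$$\beta=\sup_y\iint\sqrt{g(z,y)g(z',y)}\,P(dz)T(z,dz').$$

A bounded $\chi$ makes the move hard to detect from $(z',y)$. A small $\beta$ forces it to lower the information density $\ln g$ by a large amount. Chatterjee [17] uses perturbations with these two features to bound fluctuations from below. Hiding a perturbation at a random location and bounding a second moment is familiar from detection theory [18]. We iterate that device over all scales, using (4) to control every $y$ at once.

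**Lemma 3:** Given $R_0,\beta_0>0$, there are constants $C$ and $\chi_0\ge1$ with the following property. If $0<\eta\le1$ and $L(\lambda+\eta)-L(\lambda)\ge R_0\eta$, then there is a move of length at most $C/\eta$ with $p\le1/(4K)$, $\chi\le\chi_0$, and $\beta\le\beta_0$.

*Proof:* We will choose large constants $N$, $w$, $C_0$, in this order. Let $\ell$ be the least multiple of $w$ exceeding $C_0/\eta$, and divide the block into windows of length $w$. Fix $c_0>0$ with $c_0\le\lambda R_0/8$ over the range of $\lambda$. Call $z$ *typical* if
$$f^\lambda\le\ell(D_{\max}+c_0),\qquad f^{\lambda+\eta}-f^\lambda\ge R_0\eta\ell/2.$$
We have $Ef^\lambda\le\ell D_{\max}$. By (6), (7), and Chebyshev's inequality, atypical blocks have probability at most $1/(8K)$ when $C_0$ is large.

Choose $N$ windows independently and uniformly. Resample the interior of each chosen window from its conditional law given its two end symbols. Declare failure unless both $z$ and $z'$ are typical. This is a move with $p\le1/(4K)$. It changes $\ln g$ by at most $2NwB/\lambda$, so $\chi\le e^{4NwB/\lambda}$.

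Fix $y$, and call a window *close* if its distortion from $y$ is at most $w(D_{\max}-c_0/2)$. The $n$-step transition density satisfies
$$\tau_n(u,u')-1=\operatorname{Cov}\big(\tau(u,Z_1),\tau(Z_{n-1},u')\big),$$
so $\tau_n\ge1/2$ for large $n$. For large $w$, the law of a resampled interior is therefore at most $2K^2$ times its stationary law. By (2) and Chebyshev's inequality, a resampled window is close with probability at most $C/w$.

By the Cauchy–Schwarz inequality and (4), an event $\mathcal E$ contributes to $\beta$ at most $(E[g(Z,y)1_{\mathcal E}])^{1/2}$, and also at most $(E[g(Z',y)1_{\mathcal E}])^{1/2}$. Three events cover all successful moves.

First, suppose that $z$ is typical and $S=\ln g(z,y)\le R_0\ell/4$. Then
$$\frac{f^{\lambda+\eta}-d}{\lambda+\eta}=S+\frac{f^{\lambda+\eta}-f^\lambda-\eta S}{\lambda+\eta}\ge S+cC_0.$$
By (4) at slope $\lambda+\eta$, this event contributes at most $e^{-cC_0/2}$.

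Second, suppose that $z$ is typical, $S>R_0\ell/4$, and no chosen window of $z$ is close. Here $d=f^\lambda-\lambda S\le\ell(D_{\max}-c_0)$. Hence at least a fraction $c_0/(2B)$ of all windows are close. The contribution is at most $e^{-c_0N/(4B)}$.

Third, suppose that some chosen window of $z$ is close. By symmetry, the chosen windows of $z$ are obtained from those of $z'$ by resampling. Using the bound with $Z'$, the contribution is at most $(CN/w)^{1/2}$.

The sum is below $\beta_0$ for suitable $N,w,C_0$. □

**Lemma 4:** There are constants $\gamma>2$, $\chi_*$, $\beta_0$, and $C_K$, depending only on $K$, with the following property. Suppose a move of length $\ell_0$ has $p\le1/(4K)$, $\beta\le\beta_0$, and $\chi\le\chi_0$, where $\chi_0\ge1$. Then for every $\theta\ge1$ there is a move of length at most $C_K\chi_0\ell_0\theta^\gamma$ with
$$p\le1/4,\qquad\chi\le\chi_*,\qquad\beta\le e^{-\theta}.$$
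One can take $\gamma=\gamma(K)\to2$ as $K\to1$.

*Proof:* From a move $T$ of length $\ell$ we build a move $T'$ of length $aq\ell$, where for now $a=4$. Divide the long interval into $a$ groups of $q$ consecutive blocks $A_i=(s_i,t_i]$ of length $\ell$. The symbols $j,g$ refer to the long interval, and $g_i=g_{A_i}$.

*Step 1: A factorization whose error does not depend on $q$.* Let $\Delta_s=j-j_{\le s}-j_{>s}$, which vanishes at the two ends of the long interval, and put
$$\Delta_s^*=\max_t\big|E[\Delta_s\mid Z_{\le t}]\big|.$$
Call block $i$ *tame* if $\Delta^*_{s_i}$, $\Delta^*_{t_i}$, and $|j_{\le t_i}-j_{\le s_i}-j_{A_i}|$ are all at most $M$. By (5) and Doob's $L^2$ inequality, we can choose $M=M(K)$ so that each block is tame with probability at least $1-1/(64K)$.

For $s<t$, put $h_{s,t}=E[j_{>s}-j_{>t}\mid Z_{\le t}]$. By the Markov property, this depends only on $Z_{(s,t]}$. Apply (3) on the interval to the right of $s$, with $Q$ the product of a point mass and $Q^\lambda_{>t}$. Jensen's inequality then gives
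$$E\exp\{h_{s,t}-d_{(s,t]}(X,y)/\lambda\}\le1\quad\text{for all }y.\tag{9}$$
Conditioning the identity $j_{\le t}-j_{\le s}=j_{>s}-j_{>t}+\Delta_s-\Delta_t$ on $Z_{\le t}$ gives
$$|j_{\le t}-j_{\le s}-h_{s,t}|\le\Delta_s^*+\Delta_t^*.\tag{10}$$

Let $\mathcal A$ be a set of at most $2a$ blocks. Define $g_{\mathcal A}$ as the product of the $g_i$, $i\in\mathcal A$, and of the exponentials in (9) over the complementary intervals. These factors depend on disjoint intervals, and each has expectation at most one. Write $j$ as a telescoping sum of increments of $j_{\le t}$ and use (10). With $H=6aM$, we obtain
$$e^{-H}g_{\mathcal A}\le g\le e^Hg_{\mathcal A}\quad\text{whenever all blocks of }\mathcal A\text{ are tame}.\tag{11}$$
The constant in (1) for these intervals is at most $J=K^{4a}$.

*Step 2: The new move.* Form $\mathcal A$ by choosing one block uniformly from each group. Apply $\hat T$ independently to the chosen blocks. Declare success if at least $a/2$ applications succeed and all chosen blocks are tame both before and after. Otherwise the whole move fails.

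Given their end symbols and everything outside them, the chosen blocks are independent. The success condition is symmetric in $z,z'$. Hence $T'$ is a move.

If $p\le1/(4K)$, then by (1), three or more applications fail with probability at most $4K^2p^3\le1/(16K)$. Since $\hat T$ preserves $P$, the tameness test fails with probability at most $1/(8K)$. Thus $p'\le1/(4K)$.

*Step 3: The bound on $\chi'$.* Fix $y$ and let $v_i=\hat Tg_i/g_i$. Then $Eg_iv_i\le1$ and $Eg_iv_i^2\le\chi$. Applying (11) at $z$ and $z'$ gives
$$\frac{\hat T'g}{g}\le1+e^{2H}\operatorname*{avg}_{\mathcal A}\Big[1_{\{\mathcal A\text{ tame}\}}\prod_{i\in\mathcal A}v_i\Big].$$
Square this, using two independent choices $\mathcal A,\mathcal A'$, and integrate against $g\,dP$. When both choices are tame, $g\le e^Hg_{\mathcal A\cup\mathcal A'}$. Therefore (1) gives
$$\chi'\le2+2e^{5H}J\operatorname*{avg}_{\mathcal A,\mathcal A'}\chi^{|\mathcal A\cap\mathcal A'|}\le2+2e^{5H}J(1+\chi/q)^a.\tag{12}$$
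Set $\chi_*=\lceil2+2e^{5H+1}J\rceil$. Then $q\ge a\chi$ implies $\chi'\le\chi_*$.

*Step 4: The bound on $\beta'$.* Apply (11) at $z$ and $z'$, sum over the possible sets of successful blocks, and use (1). Each successful block contributes at most $\beta\le1$, and every other factor contributes at most one. Hence
$$\beta'\le C_1\beta^{a/2},\qquad C_1=e^HJ2^a.\tag{13}$$
Since $a\ge4$, it follows that $C_1\beta'\le(C_1\beta)^{a/2}$.

Take $\beta_0=1/(eC_1)$. Use $q=\lceil a\chi_0\rceil$ in the first iteration and $q=a\chi_*$ afterwards. After $n\ge1$ iterations, $\beta\le\exp\{-(a/2)^n\}$ and the length is at most $C_K\chi_0\ell_0(a^2\chi_*)^n$. This proves the first assertion, with
$$\gamma=\frac{\ln(a^2\chi_*)}{\ln(a/2)}.\tag{14}$$

*Step 5: The limit $K\to1$.* Let $K\le2$, and perform the first iteration as above. In later iterations, use a large even $a$ and assume $K^{aq}\le e$. Now call all blocks tame if $|j-\sum_ij_{A_i}|\le5$, and none otherwise. Take $g_{\mathcal A}=\prod_ig_i$, the product being over all $aq$ blocks. Then (11)–(13) hold with $H=5$ and $J=e$.

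As in the proof of (5), tameness fails with probability at most $(1+e)e^{-5}$. If $p\le1/4$, then (1) and Hoeffding's inequality give
$$p'\le e^{1-a/8}+2(1+e)e^{-5}\le1/4.$$
For each of $\chi_*$ and $C_1$, take the larger of its values in the two constructions. Then $\chi_*$ is bounded by an absolute constant. As $K\to1$, the condition $K^{a^2\chi_*}\le e$ permits $a\to\infty$, and (14) tends to 2. □

From now on, $\gamma$ is the constant of Lemma 4.

**Lemma 5:** Given $R_0>0$, there are $c,\delta_0>0$ such that, if $0<\delta\le\delta_0$, $0<\eta\le1$, and $L(\lambda+\eta)-L(\lambda)\ge R_0\eta$, then
$$G(\lambda,\delta)\ge c\,\eta\,\delta^\gamma.$$

*Proof:* Take $\delta_0\le\min\{1,\lambda/2\}$ over the range of $\lambda$. Lemmas 3 and 4 give a move of length $\ell\le C\theta^\gamma/\eta$.

Let $(Z,Y)$ have law $g(z,y)P(dz)Q^\lambda(dy)$, and draw $Z'$ from $\hat T(Z,\cdot)$. Put $S=\ln g(Z,Y)$ and $S'=\ln g(Z',Y)$. We have $S'=S$ on failure. Jensen's inequality on the success event gives
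$$E(S-S')\ge2(1-p)\ln\frac{1-p}{\beta}\ge\theta-1.$$

By symmetry, $Z'$ has law $P$, and $(Z',Y)$ has density $\hat Tg$ with respect to $P\times Q^\lambda$. Consequently,
$$I(Z;Y)\le ES,\qquad I(Z';Y)\le E\ln\hat Tg(Z',Y)\le ES'+\ln\chi_*,$$
where the last step is again Jensen's inequality.

The two pairs have expected distortions $F_\ell(\lambda)-\lambda ES$ and $F_\ell(\lambda)-\lambda ES'$. Using them as test channels gives
$$F_\ell(\lambda-\delta)\le F_\ell(\lambda)-\delta ES,\qquad F_\ell(\lambda+\delta)\le F_\ell(\lambda)+\delta ES'+2\lambda\ln\chi_*.$$
Add these inequalities and use (6) to get $\ell G(\lambda,\delta)\ge\delta(\theta-1)-C$. For $\theta$ a large enough multiple of $1/\delta$, this gives $G\ge1/\ell\ge c\eta\delta^\gamma$. □

**Theorem 1:** The distortion-rate function of a regular source is differentiable at every interior rate. On every compact interval of interior rates,
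$$|D'(R_1)-D'(R_2)|\le C|R_1-R_2|^{1/\gamma}.$$

*Proof:* Let $R_0$ be the left end of the interval. Suppose that $-\lambda_1$ and $-\lambda_2$ are supporting slopes at $R_1$ and $R_2$, with $\lambda_1<\lambda_2$. Then $R_i$ is a supergradient of $L$ at $\lambda_i$.

Put $\lambda=(\lambda_1+\lambda_2)/2$ and $\delta=\min\{\delta_0,(\lambda_2-\lambda_1)/2\}$. By concavity,
$$L(\lambda+\delta)-L(\lambda)\ge\delta R_2\ge\delta R_0,\qquad L(\lambda)-L(\lambda-\delta)\le\delta R_1.$$
Lemma 5 with $\eta=\delta$ gives $c\delta^\gamma\le R_1-R_2$. In particular $R_1\ne R_2$, so supporting slopes are unique. Since they are bounded on the interval, the Hölder estimate follows. □

## IV. RATE OF CONVERGENCE OF OPTIMAL FIXED-RATE QUANTIZERS

Fix an interior rate $R$. Let $\lambda_0=|D'(R)|$ and $\Lambda=[\lambda_0/2,3\lambda_0/2]$. For $\lambda_0+t\in\Lambda$, put
$$b(t)=L(\lambda_0)+tR-L(\lambda_0+t).$$
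By Theorem 1, for all small $u$,
$$b(t)\ge D(R)-D(R-u)+(\lambda_0+t)u\ge tu-C|u|^{1+1/\gamma}.$$
Choosing $u$ to be a small multiple of $|t|^\gamma\operatorname{sgn}t$ gives
$$b(t)\ge c|t|^{1+\gamma}.\tag{15}$$

On blocks of length $k$, define
$$\Lambda_k=\Lambda\cap(\lambda_0+k^{-1}\mathbb Z),\qquad\Psi=\max_{\lambda\in\Lambda_k}(f^\lambda-\lambda kR).$$
If $Q$ is uniform on a codebook $\mathcal C$ of rate at most $R$, then $f_Q^\lambda\le\min_{y\in\mathcal C}d(X^k,y)+\lambda kR$. Applying (3) at the $O(k)$ points of $\Lambda_k$ yields
$$kD_k(R)\ge E\Psi-C\ln k.\tag{16}$$

We show next that (16) is nearly attained. As in [19], we use mixture codebooks. Call a family $\bar Q_1,\dots,\bar Q_k$ of reproduction laws, one for each length, *$\kappa$-accurate* if, for every length $n\le k$ and every $\lambda\in\Lambda$,
$$\Pr\{f^\lambda_{\bar Q_n}>f^\lambda+\kappa\}\le k^{-5}.$$

Bisect $[1,k]$, set one half aside, and continue with the other half until one letter remains. This procedure has $k$ possible outcomes, each giving a partition into $O(\ln k)$ intervals $A$. Let $\bar Q$ be the average of the $k$ product laws $\prod_A\bar Q_{|A|}$.

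**Lemma 6:** Suppose the family is $\kappa$-accurate, with $\ln k\le\kappa=O(\ln^2k)$. Then, with probability at least $1-C/k$,
$$\bar Q\{y:d(X^k,y)\le\Psi+C\kappa\ln k\}\ge k^2e^{-kR}.$$

*Proof:* For integers $0\le u\le\lceil B|A|\rceil$, define
$$r_A(u)=-\ln\bar Q_{|A|}\{y:d(X_A,y)\le u\},\qquad\phi_A(\lambda)=\min_u\{u+\lambda r_A(u)\}.$$
The function $\phi_A$ is nonnegative, concave, and $Ck$-Lipschitz on $\Lambda$. Splitting the integral that defines $f^\lambda_{\bar Q_{|A|}}$ according to $\lceil d\rceil$ shows that it differs from $\phi_A(\lambda)$ by at most $C\ln k$. By accuracy, (3), and a union bound, with probability at least $1-C/k^2$,
$$|\phi_A(\lambda)-f_A^\lambda|\le C\kappa\quad\text{for all intervals }A\subset[1,k]\text{ and all }\lambda\in\Lambda_k.\tag{17}$$
By (5) and the Lipschitz property, we may also assume, at the same cost in probability, that
$$|\phi_{A\cup A'}-\phi_A-\phi_{A'}|\le C\kappa\quad\text{on }\Lambda\text{, for all adjacent }A,A'.\tag{18}$$

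Put $\psi_A(r)=\max_{\lambda\in\Lambda}\{\phi_A(\lambda)-\lambda r\}$. We claim that the two halves of $A$ can be labeled $A_1,A_2$ so that, for some $u$,
$$u+\psi_{A_2}(r-r_{A_1}(u))\le\psi_A(r)+C\kappa.\tag{19}$$
The argument is of Shapley–Folkman type [20]. Let $\mu$ maximize $\phi_{A_1}(\lambda)+\phi_{A_2}(\lambda)-\lambda r$ on $\Lambda$. There are supergradients $s_i$ of $\phi_{A_i}$ at $\mu$ with
$$(s_1+s_2-r)(\lambda-\mu)\le0\quad\text{for all }\lambda\in\Lambda.$$
Keeping $s_1+s_2$ fixed, vary them until one, say $s_1$, is an endpoint of its superdifferential. Then $s_1=r_{A_1}(u)$ for some $u$ attaining $\phi_{A_1}(\mu)$. Also, $\mu$ attains $\psi_{A_2}(r-s_1)$. The left side of (19) thus equals $\phi_{A_1}(\mu)+\phi_{A_2}(\mu)-\mu r$, and (18) proves the claim.

Take $r=kR-C'\kappa\ln k$, and let $\lambda^*$ attain $\psi_{[1,k]}(r)$. Consider the points of $\Lambda_k$ nearest to $\lambda_0\pm\lambda_0/4$. By (6), (7), (15), and Chebyshev's inequality, with probability at least $1-C/k$, the values of $f^\lambda-\lambda kR$ at both points are at least $ck$ below the value at $\lambda_0$. By (17) and concavity, for large $k$ the point $\lambda^*$ is then at distance at least $\lambda_0/5$ from the ends of $\Lambda$.

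Iterate (19) down to a single letter. Give that letter $u=\lceil B\rceil$, for which $r_A(u)=0$. Let $U$ and $r'$ be the sums of the chosen $u$ and $r_A(u)$. Then
$$U+\max_{\lambda\in\Lambda}\lambda(r'-r)\le\psi_{[1,k]}(r)+C\kappa\ln k.$$
On the other hand, the definition of $\phi_A$ and (18) give
$$U+\lambda^*(r'-r)\ge\psi_{[1,k]}(r)-C\kappa\ln k.$$
Subtracting yields $|r'-r|\le C\kappa\ln k$, with $C$ independent of $C'$.

For large $C'$ we therefore have $r'\le kR-3\ln k$. By (17), also $U\le\Psi+O(\kappa\ln k)$. Finally, $\bar Q\{d\le U\}\ge e^{-r'}/k\ge k^2e^{-kR}$. □

**Theorem 2:** For every regular source and every interior rate $R$,
$$D_k(R)-D(R)=O\big(k^{-\frac12-\frac1{4\gamma+2}}\big).$$

*Proof:* Let $\bar Q_n$ be the average of the length-$n$ minimizers $Q^{\lambda'}$ over $\lambda'\in\{1/k,2/k,\dots,k\}$. Given $\lambda\in\Lambda$, take the nearest $\lambda'$ and apply (3) at slope $\lambda'$ with $Q=Q^\lambda$. Together with the Lipschitz property, this shows that the family is $C\ln k$-accurate.

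Draw $\lfloor e^{kR}\rfloor$ codewords independently from $\bar Q$. They all miss the set in Lemma 6 with probability at most $e^{-k^2/2}$. Since distortion never exceeds $Bk$,
$$kD_k(R)\le E\Psi+C\ln^2k.$$

Let $W(t)=f^{\lambda_0+t}-f^{\lambda_0}-tkR$, and let $\mathcal T$ consist of the numbers $\pm2^i/k$, $i\ge0$, of modulus at most $\lambda_0/2$. On the event (17), $W$ is within $C\ln k$, on the grid, of a concave function that vanishes at zero. Between $t$ and $2t$, such a function is at most twice the positive part of its value at $t$. Using (6), we obtain
$$k(D_k(R)-D(R))\le2\sum_{t\in\mathcal T}EW(t)_++C\ln^2k.\tag{20}$$

By (6), $EW(t)\le-kb(t)+C$. Since $(\xi-s)_+\le\min\{|\xi|,\xi^2/s\}$ for $s>0$,
$$EW(t)_+\le C+\min\Big\{\sqrt{\operatorname{Var}W(t)},\ \frac{\operatorname{Var}W(t)}{kb(t)}\Big\}.\tag{21}$$
By (7) and (15), the minimum is at most $C\min\{\sqrt{k|t|},|t|^{-\gamma}\}$. These terms decrease geometrically on either side of $|t|=k^{-1/(2\gamma+1)}$. Their sum is $O(k^{\gamma/(2\gamma+1)})$, which proves the theorem. □

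For real sources, an arbitrarily small uniform component improves the exponent.

**Theorem 3:** Consider squared error and a hidden Markov source on $[-1,1]$. Suppose that each emission law dominates a positive multiple of Lebesgue measure on $[-1,1]$. Then $D$ is strictly convex on the interior rates, and at every interior rate,
$$D_k(R)-D(R)=O\big(k^{-\frac12-\frac1{2\gamma-2}}\ln^Ck\big).$$

The proof is in the Appendix.

*Remarks:* (a) As $K\to1$, the power of $k$ in Theorem 3 tends to the memoryless value $-1$.

(b) The condition $D(R)>D_{\min}$ cannot be dropped from Theorem 2. Take squared error, nondegenerate biased i.i.d. letters $\pm1$, and $R=H(X_1)$, so that $D(R)=0$. By the central limit theorem, blocks of probability at most $e^{-kR-\sqrt k}$ have total probability bounded away from zero. At most $e^{kR}(k+1)^m$ blocks lie within $m$ sign errors of a codebook of rate $R$. Taking $m=\lfloor\sqrt k/(2\ln(k+1))\rfloor$ shows that $D_k(R)\ge c/(\sqrt k\ln k)$ for large $k$.

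## V. UNIVERSAL FIXED-RATE CODING OF HIDDEN MARKOV SOURCES

In this section and the Appendix, the distortion is squared error on $[-1,1]$. The emission laws form an infinite-dimensional class, but only $O(\ln k)$ of their moments matter. This use of moment matching is borrowed from the theory of Gaussian mixtures [21].

**Lemma 7:** There are $C$ and $\varrho>1$, depending only on the range of $\lambda$, with the following property. Fix $Q$, $y$, and all coordinates of $x$ except $x_t$, and put
$$u(x_t)=\exp\{(f_Q^\lambda(x)-d(x,y))/\lambda\}.$$
For $i\ge1$, the $i$th Chebyshev coefficient of $u$ has modulus at most $C\varrho^{-i}\min_{[-1,1]}u$. That of $x_t\mapsto f_Q^\lambda(x)$ has modulus at most $C\varrho^{-i}$.

*Proof:* We have $1/u(z)=\int e^{2z(y_t'-y_t)/\lambda}\,m(dy')$ for a positive measure $m$. When $|\operatorname{Re}z|\le2$ and $|\operatorname{Im}z|\le\lambda/4$, the integrand has argument in $[-1,1]$ and modulus between $e^{-8/\lambda}$ and $e^{8/\lambda}$. Thus $u(z)/u(0)$ and its logarithm are analytic and uniformly bounded on a fixed ellipse with foci $\pm1$. Bernstein's estimate for Chebyshev coefficients gives both claims, since $f_Q^\lambda=\lambda\ln u+d$. □

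**Theorem 4:** For every $R>0$ there are codebooks $\mathcal C_k\subset[-1,1]^k$, with $|\mathcal C_k|\le e^{kR}$, such that every hidden Markov source on $[-1,1]$ with $D(R)>0$ satisfies
$$\frac1kE\min_{y\in\mathcal C_k}\|X^k-y\|^2\le D_k(R)+O\Big(\frac{\ln^3k}{k}\Big).$$
In particular, these codebooks attain the convergence rates of Theorems 2 and 3.

*Proof:* For each pair of positive integers $s,M$, form a finite list of $s$-state models as follows.

- The initial state is uniform.
- Each transition row is proportional to a nonzero vector in $\{0,\dots,k\}^s$.
- Partition the laws on $[-1,1]$ by quantizing their first $M$ Chebyshev moments with step $k^{-2}$. Choose one representative from each nonempty cell. Each emission law is such a representative.

Pair each model with a slope $\lambda'\in\{1/k,2/k,\dots,k\}$. There are at most $k^2(k+1)^{s^2}(2k^2+1)^{sM}$ pairs. Divide the weight $2^{-s-M}$ equally among them. Let $\bar Q_n$ be the resulting mixture, over all $s$ and $M$, of their length-$n$ minimizers from Lemma 1.

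Now fix a source with $s$ states, and fix $\lambda\in\Lambda$. Take $M=O(\ln k)$ with $\varrho^{-M}\le k^{-2}$, and take the nearest $\lambda'$. Choose the model whose rows are proportional to $\lceil kp_{ii'}\rceil$, where $p_{ii'}$ are the true transition probabilities, and whose emission laws lie in the same cells as the true ones. Its minimizer $Q'$ has weight at least $e^{-C\ln^2k}$ in $\bar Q_n$.

Under this model, $u=\exp\{(f_{Q'}^{\lambda'}-d(\cdot,y))/\lambda'\}$ has expectation at most one for every $y$. The true probability of any state path is at most $s(1+s/k)^k$ times its model probability. Given the path, replace the model's emission laws by the true ones, one coordinate at a time. By Lemma 7, each replacement multiplies the expectation of $u$ by at most $1+Ck^{-2}$. Hence $Eu\le C$ under the true source.

Integrating $y$ against the true minimizer $Q^\lambda$ gives
$$E\exp\{(f_{Q'}^{\lambda'}-f_{Q^\lambda}^{\lambda'})/\lambda'\}\le C.$$
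By Markov's inequality and the Lipschitz property in $\lambda$, the family is $C\ln^2k$-accurate.

It remains to choose one codebook for all sources. Consider the balls with centers in the grid $k^{-1}\mathbb Z^k\cap[-1,1]^k$ and integer squared radii at most $4k+5$. There are $e^{O(k\ln k)}$ of them. By a union bound, for large $k$, some sample $\mathcal C_k$ of size $\lfloor e^{kR}\rfloor$ from $\bar Q$ meets every such ball of $\bar Q$-measure at least $k^2e^{-kR}$. This choice does not depend on the source.

Rounding $x$ to the grid changes every squared distance to $[-1,1]^k$ by at most 4. Lemma 6 therefore gives
$$E\min_{y\in\mathcal C_k}\|X^k-y\|^2\le E\Psi+C\ln^3k,$$
and (16) completes the proof. □

*Remark:* The class in Theorem 4 contains all memoryless sources on $[-1,1]$. For those covered by [5], the resulting redundancy over $D(R)$ is $O(\ln^3k/k)$, compared with $O(\sqrt{\ln k/k})$ in [2].

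## APPENDIX

*Proof of Theorem 3:* We sharpen both (7) and (15).

*Step 1: An upper bound on $G$.* We show that, for small $\delta$,
$$G(\lambda,\delta)\le\delta^2\ln^C(1/\delta).\tag{A1}$$
For $s=0,1,2$, let $\sigma_s=\sqrt{\lambda/(\lambda+s\delta)}$. Rescaling the source and clipping reproductions gives
$$\frac{F_\ell(\lambda+s\delta)}{\lambda+s\delta}=\frac1\lambda\min_QEf_Q^\lambda(\sigma_sX^\ell).\tag{A2}$$

Choose $M=O(\ln(1/\delta))$ with $\varrho^{-M}\le\delta^2$. For each emission law $\mu$, define
$$\pi_s(x)=\sum_{i=1}^M\Big(i+\frac12\Big)\mathsf P_i(x)\int[\mathsf P_i(\sigma_sv)-\mathsf P_i(v)]\,\mu(dv),$$
where the $\mathsf P_i$ are the Legendre polynomials. On $[-1,1]$ we have $|\mathsf P_i|\le1$, $|\mathsf P_i'|\le i^2$, and $|\mathsf P_i''|\le i^4$. Hence
$$|\pi_s|\le C\delta M^4,\qquad|\pi_2-2\pi_1|\le C\delta^2M^6.$$

By hypothesis, $\mu+\pi_s\,dx$ is a probability law for small $\delta$. Its density with respect to $\mu$ is $1+e_s$, where
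$$|e_s|\le\varepsilon:=C\delta M^4,\qquad|e_2-2e_1|\le C\varepsilon^2.$$
Its first $M$ moments are those of $\mu$ scaled by $\sigma_s$.

Let $P_s$ be the hidden Markov law with these emissions, and take $\ell=\lfloor\varepsilon^{-2}\rfloor$. By Lemma 7, replacing the law of $\sigma_sX^\ell$ by $P_s$, one coordinate at a time, changes (A2) by at most $C\ell\varrho^{-M}\le C$. Also $\mathrm{KL}(P_s\|P)\le\ell\varepsilon^2\le1$. The Donsker–Varadhan inequality and (3) then give $E_{P_s}(f^\lambda-f_Q^\lambda)\le\lambda$ for every $Q$. Thus (A2) equals $E_{P_s}j+O(1)$.

On an interval of length $n\le\ell$, the likelihood ratio of $P_s$ to $P$ is $\Pi_s=\prod_t(1+e_s(Z_t))$. Given the states, the $e_s(Z_t)$ are independent and centered. Expanding the products into orthogonal terms gives
$$\|\Pi_2-2\Pi_1+1\|_2\le C\sqrt n\,\varepsilon^2+3\Big(\sum_{i\ge2}\binom ni\varepsilon^{2i}\Big)^{1/2}\le Cn\varepsilon^2.$$

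By repeated bisection, write $j$ as a sum of cut errors and single-letter terms. All have bounded $L^2$ norm. By the Cauchy–Schwarz inequality, each depth contributes at most $C\ell\varepsilon^2\le C$ to $|E_{P_2}j-2E_{P_1}j+E_Pj|$. By (6), the second difference of $L(\lambda)/\lambda$ is therefore $O(\ln\ell/\ell)$. Since $L(\lambda)/\lambda$ is locally Lipschitz, (A1) follows.

Thus the concave function $L$ is continuously differentiable, so $D$ has no linear segment of negative slope. Since $L'(\lambda_0)=R>0$, Lemma 5 applies near $\lambda_0$ with a fixed $\eta$. For small $t$,
$$b(t)\ge b(t)-2b(t/2)=G(\lambda_0+t/2,|t|/2)\ge c|t|^\gamma.\tag{A3}$$
By (15), this extends to all $|t|\le\lambda_0/2$.

*Step 2: Fluctuations.* For $1/k\le\delta\le\lambda_0/2$, with $\lambda\pm\delta\in\Lambda$, put
$$V_A=2f_A^\lambda-f_A^{\lambda+\delta}-f_A^{\lambda-\delta},\qquad\ell=\min\{k,\lceil\delta^{-2}\rceil\}.$$
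Concavity in the slope, for the fixed law $Q=Q_A^\lambda$, gives
$$V_A\ge\sum_\pm\big(f_Q^{\lambda\pm\delta}-f_A^{\lambda\pm\delta}\big).$$
So $V_A$ has an exponential lower tail by (3). By (6) and (A1), $E(V_A)_+\le\ln^Ck$ whenever $|A|\le\ell$.

Let $v=\ln^{C'}k$, with $C'$ large. With probability at least $1-k^{-5}$, the following hold throughout $[1,\ell]$:

- every subinterval has $V\ge-v$;
- every cut error of $V$ has modulus at most $v$;
- every single letter has $V\le v$.

On this event, if some prefix has $V>3v$, then $V_{[1,\ell]}>v$. By Markov's inequality, such a prefix exists with probability at most $1/(eK)$.

Parse an interval $A\subset[1,\ell]$, from left to right, into successive shortest stretches with $V>3v$. Let $N$ be the number of complete stretches. Applying (1) at each possible endpoint of a stretch gives $\Pr\{N\ge i\}\le e^{-i}$. On the event above, $-v\le V_A\le6v(N+1)$, and always $|V_A|\le Ck$. Hence $\|V_A\|_2\le Cv$, and (8) yields
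$$(\operatorname{Var}V_{[1,k]})^{1/2}\le(1+\delta\sqrt k)\ln^Ck.$$

The difference $2W(t)-W(2t)$ equals $V_{[1,k]}$ with $\lambda=\lambda_0+t$ and $\delta=|t|$. Iterate this identity until the argument of $W$ is of constant order, and use (7) for the last term. We obtain
$$\operatorname{Var}W(t)\le(1+kt^2)\ln^Ck,\qquad t\in\mathcal T.$$

Together with (A3) and (21), this gives
$$EW(t)_+\le\big(1+\min\{\sqrt k\,|t|,|t|^{2-\gamma}\}\big)\ln^Ck\le2k^{\frac12-\frac1{2\gamma-2}}\ln^Ck.$$
Substitution in (20) completes the proof. □
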